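# When Is the Coefficient Function in Functional Logistic Regression Estimable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for functional logistic regression often assume that the coefficient function lies in a space $\mathcal B$ of continuous functions and is identified within that space. We determine when this suffices, for Banach spaces and for a wide class of other spaces. If $\mathcal B$ is a countable union of weakly compact subsets of $\mathcal L^2$, a penalized density power divergence estimator converges in the supremum norm under every identifying design. Otherwise no estimator is consistent under all such designs, even for a single value or average of the coefficient function and even if the predictor is Gaussian. Hölder spaces and reflexive Sobolev spaces are of the first kind, while $\mathcal C$, $\mathcal C^m$ and $\mathcal C^\infty$ are of the second. For injective covariance operators we give a convex penalty that recovers every continuous coefficient function uniformly, and we find the exact conditions on the penalty parameter and the number of outliers under which it does so.

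Keywords: Functional logistic regression, identifiability, robustness, regularization

MSC 2020: 62R10, 62G20, 62G35

## 1 Introduction

A standard way to relate a binary response $Y$ to a random curve $X$ on $[0,1]$ is the model of James (2002),

$$
\mathbb P(Y=1\mid X)=H(\langle X,\beta_0\rangle). \tag{1}
$$

Here $H$ is a known link and $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal L^2=\mathcal L^2([0,1])$. Practitioners inspect the estimated coefficient function to see which parts of the curve matter, so its convergence in the supremum norm is of direct interest. We call this uniform consistency; no uniformity over parameters is meant.

For robust functional linear regression, Boente et al. (2020) and Kalogridis and Van Aelst (2023) study uniform consistency in spaces that embed compactly in $\mathcal C=\mathcal C([0,1])$. Kalogridis (2023) proposes penalized density power divergence estimators for (1) and relaxes two assumptions. The coefficient function may lie in any Banach space $\mathcal B$ embedded in $\mathcal C$, including $\mathcal C$ itself, and it need only be identified within $\mathcal B$. Theorem 1 of that paper asserts consistency in the norm of $\mathcal B$. Theorem 3.2(a) of Boente and Valdora (2023) makes a similar assertion for sieve M-estimators on $\mathcal C$.

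These relaxations raise a question that seems not to have been asked. *For which spaces does identifiability within the space make the coefficient function estimable, when the distribution of the curves is unknown?*

The closest results concern deterministic inverse problems with a known operator. Vinokurov et al. (1975) characterized the operators whose inverses can be regularized in norm, and Menikhes (1978) found an injective integral operator on $\mathcal C$ whose inverse cannot; see Ostrovskii (2002) for a survey. In statistics, Babii and Florens (2017) study regularization without identification, and obtain uniform convergence under additional smoothness conditions. Graham and Rotnitzky (2026) rule out locally uniform estimation of certain functionals of ill-posed problems, which leaves consistency at each fixed distribution open.

We answer the question with a dichotomy. Either a penalized density power divergence estimator is uniformly consistent under all identifying designs, or no value or weighted average of $\beta_0$ can be consistently estimated under all of them by any method. Since $\mathcal C$ is of the second kind, the two assertions above cannot hold as stated in the arXiv versions of those papers. The obstruction differs from that of Menikhes: for $\mathcal C$, each design we use would allow uniformly consistent estimation if it were known. We also show that the aim of dispensing with smoothness is attainable once the covariance operator is injective.

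Section 2 describes the estimators and Section 3 states the results. Section 4 applies them to common function spaces, and Section 5 concludes. Proofs are in the appendix.

## 2 The proposed family of estimators

We write $\|\cdot\|$ for the norm of $\mathcal L^2$ and $\rightharpoonup$ for weak convergence in it. A *design* is a distribution of $X$ with $\mathbb E\|X\|^2<\infty$. Its null space is

$$
\mathcal N=\{f\in\mathcal L^2:\langle X,f\rangle=0\text{ almost surely}\}.
$$

The design is *identifying* for a linear space $\mathcal B$ if $\mathcal N\cap\mathcal B=\{0\}$, and *nondegenerate* if $\mathcal N=\{0\}$. As in the theory of Kalogridis (2023), there is no intercept.

Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1). Up to $m_n\le n$ of them may be replaced by arbitrary pairs, chosen with knowledge of the sample. Call the result $(X_i^*,Y_i^*)$. The density power divergence of Basu et al. (1998) leads to the loss

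$$
l_\kappa(y,p)=p^{1+\kappa}+(1-p)^{1+\kappa}-\Big(1+\frac1\kappa\Big)\{yp^\kappa+(1-y)(1-p)^\kappa\}.
$$

For a possibly random tuning parameter $\widehat\kappa_n$, put $L_n(\beta)=n^{-1}\sum_i l_{\widehat\kappa_n}(Y_i^*,H(\langle X_i^*,\beta\rangle))$. Given a penalty $\mathcal J:\mathcal B\to[0,\infty)$ and a possibly random $\widehat\lambda_n>0$, let $\widehat\beta_n\in\mathcal B$ be any estimator with

$$
L_n(\widehat\beta_n)+\widehat\lambda_n\mathcal J(\widehat\beta_n)\le\inf_{\beta\in\mathcal B}\{L_n(\beta)+\widehat\lambda_n\mathcal J(\beta)\}+\widehat\lambda_n/n. \tag{2}
$$

Measurable choices exist. Indeed, $L_n$ is continuous and the graph of $\mathcal J$ is separable in $\mathcal L^2\times\mathbb R$, so the infimum may be taken over a fixed countable set.

We place the approximating subspaces inside the penalty. Let $(E,|\cdot|)$ be a separable Banach space, and let $\{0\}=\Theta_0\subset\Theta_1\subset\cdots$ be finite-dimensional subspaces with dense union. Define

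$$
\mathcal J_E(\beta)=\Big\{\sum_{j=0}^\infty2^{-j}\min_{\theta\in\Theta_j}|\beta-\theta|\Big\}^2. \tag{3}
$$

The expression in braces is a Kadec–Klee renorming of the type used by Davis and Johnson (1973). The use of such norms in Tikhonov regularization is classical (Ivanov et al., 2002).

We write $\mathcal J_\infty$ for (3) when $E=\mathcal C$ and $\Theta_j$, $j\ge1$, consists of the linear splines with knots at the multiples of $2^{-j}$. This penalty is convex and satisfies

$$
\|\beta\|_\infty^2\le\mathcal J_\infty(\beta)\le4\|\beta\|_\infty^2.
$$

Unlike a roughness penalty, it is finite at every continuous function. With $\mathcal B=\mathcal C$ and this penalty, a spline with sufficiently many knots satisfies (2).

## 3 Theoretical properties

### 3.1 Consistency under identifiability

We use the following assumptions.

- **(B1)** $H:\mathbb R\to(0,1)$ is continuously differentiable, $H'>0$, and $H'/\{H(1-H)\}^{1-a}$ is bounded for every $a\in(0,1)$.
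- **(B2)** With probability tending to one, $\widehat\kappa_n$ lies in a fixed interval $I=[\kappa_-,\kappa_+]\subset(0,\infty)$.
- **(B3)** $\widehat\lambda_n=o_{\mathbb P}(1)$, $1/(\sqrt n\,\widehat\lambda_n)=O_{\mathbb P}(1)$ and $m_n/(n\widehat\lambda_n)=o_{\mathbb P}(1)$.
- **(B4)** $\mathcal B\neq\{0\}$ is either a Banach space continuously embedded in $\mathcal C$, or a Borel linear subspace of $\mathcal C$ that contains an infinite-dimensional Banach space of this kind.

The logit, probit and complementary log-log links satisfy (B1). Assumption (B2) does not require $\widehat\kappa_n$ to converge. Any prescribed $m_n=o(n)$ is compatible with (B3). The first alternative in (B4) is the setting of Kalogridis (2023), and the second admits spaces such as $\mathcal C^\infty$.

When $\mathcal B$ is a Banach space, $U$ denotes its closed unit ball and $\overline U$ the closure of $U$ in $\mathcal L^2$. A *linear feature* is a functional $\ell(\beta)=\int\beta\,d\mu$ that does not vanish identically on $\mathcal B$, where $\mu$ is a finite signed measure. Values at a point and averages over an interval are examples.

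**Theorem 1.** *Under (B1) and (B4), the following are equivalent.*

*(i) $\mathcal B$ is a countable union of weakly compact subsets of $\mathcal L^2$.*

*(ii) There is a penalty for which (B2) and (B3) imply $\|\widehat\beta_n-\beta_0\|_\infty\xrightarrow{\mathbb P}0$, for every $\beta_0\in\mathcal B$ and every identifying design.*

*(iii) Some linear feature has an estimator that is consistent in clean samples, for every $\beta_0\in\mathcal B$ and every identifying design.*

*If $\mathcal B$ is a Banach space, these statements hold if and only if $\overline U\subset\mathcal B$.*

The penalty in (ii) does not depend on the design. It is $\mathcal J_\infty+\mathcal J_0$, where $\mathcal J_0:\mathcal B\to[0,\infty)$ is any function whose sublevel sets are weakly compact in $\mathcal L^2$. For a Hölder space, the Hölder norm will do.

When (i) fails, a small family of designs already defeats every estimator. Let $W$ be any centred Gaussian element of $\mathcal L^2$ with injective covariance operator. Put $Gf=\langle W,f\rangle$, and let $\mathcal G$ be the closure of $G(\mathcal B)$ in $L^2(\mathbb P)$. Choose $x_0\in\mathcal L^2$ with

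$$
\sup\{|\langle x_0,b\rangle|:b\in\mathcal B,\ \mathbb E(Gb)^2\le1\}=\infty. \tag{4}
$$

Fix either $\Psi(z)=z$ or $\Psi(z)=z/\max(1,\|z\|)$, and consider the designs

$$
X_\zeta=\Psi(W-\zeta x_0),\qquad \zeta\in\mathcal G. \tag{5}
$$

The first choice of $\Psi$ gives Gaussian curves and the second gives bounded curves.

**Theorem 2.** *Assume (B1) and (B4), and suppose that (i) fails. Then an $x_0$ satisfying (4) exists. Let $\ell$ be a linear feature. Suppose that $T_n\xrightarrow{\mathbb P}\ell(\beta_0)$ in clean samples, for every $\beta_0\in\mathcal B$ and every nondegenerate design in (5). Then for every $R>1$ there are a $\beta_0\in\mathcal B$ and a design in (5), with one-dimensional null space, such that*

$$
\mathbb P(\langle X,\beta\rangle=0)=0\quad\text{for all }\beta\in\mathcal B\setminus\{0\},
$$

*and yet*

$$
\limsup_{n\to\infty}\mathbb P\big(|T_n-\ell(\beta_0)|>R\big)\ge1-1/R.
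$$

If $\mathcal B$ is dense in $\mathcal L^2$ and $W$ is Brownian motion, we may take $x_0\equiv1$. This follows because $f=k\mathbf 1_{[0,1/k]}$ has integral one and $\mathbb E(Gf)^2=1/(3k)$. Thus $\int\beta_0$ cannot be consistently estimated over $\mathcal C$, or even over $\mathcal C^\infty$, from Brownian curves subjected to an unknown baseline correction that preserves identifiability.

To compare with Kalogridis (2023), take $\mathcal B=\mathcal C$, the logit link, $\kappa=1$, cubic splines, the penalty $\|\beta\|^2$ and $\lambda_n=1/n$. Assumptions (A1)–(A5) of that paper then hold for every continuous $\beta_0$ and every identifying design in (5) with bounded $\Psi$. Its Theorem 1 would therefore contradict Theorem 2.

The gap lies in the step from convergence of the divergence to convergence in norm. If $b_k\in\mathcal B$ are orthonormal in $\mathcal L^2$, the divergence of $\beta_0+b_k$ from $\beta_0$ tends to zero, although $\|b_k\|_\infty\ge1$. The identifying Gaussian designs in (5) also satisfy condition A11 of Boente and Valdora (2023), which gives the same contradiction there.

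### 3.2 Consistency without smoothness

For nondegenerate designs, continuity of $\beta_0$ is enough.

**Theorem 3.** *Assume (B1) and (B2), and let $\mathcal B=\mathcal C$ and $\mathcal J=\mathcal J_\infty$.*

*(a) Under (B3), $\|\widehat\beta_n-\beta_0\|_\infty\xrightarrow{\mathbb P}0$ for every $\beta_0\in\mathcal C$, every nondegenerate design and every replacement of at most $m_n$ observations.*

*(b) For non-random $\widehat\lambda_n=\lambda_n\to0$, the conclusion of (a) holds if and only if*

$$
\liminf_{n\to\infty}\sqrt n\,\lambda_n>0\qquad\text{and}\qquad \frac{m_n}{n\lambda_n}\to0.
$$

*If the first condition fails, there is a bounded nondegenerate design under which $\|\widehat\beta_n\|_\infty\xrightarrow{\mathbb P}\infty$ along a subsequence, in clean samples and for every $\beta_0$.*

Neither threshold involves $\widehat\kappa_n$, so it is the penalty parameter that sets the order of the tolerable number of outliers. The outliers used in the proof are bounded, rapidly oscillating curves with unremarkable residuals.

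These penalty parameters are larger than those usually chosen to predict with a smooth $\beta_0$. One can nevertheless retain the performance of a conventional smoother. Put

$$
D(\beta)=\mathbb E\,|H(\langle X,\beta\rangle)-H(\langle X,\beta_0\rangle)|^2,
$$

and let $\|\cdot\|_{1,2}$ be the norm of the Sobolev space $\mathcal W^{1,2}$.

**Corollary 1.** *In the setting of Theorem 3(a), let $\widetilde\beta_n\in\mathcal W^{1,2}$ be any estimator with $D(\widetilde\beta_n)\xrightarrow{\mathbb P}0$. Set $\check\beta_n=\widetilde\beta_n$ if $\|\widetilde\beta_n-\widehat\beta_n\|_\infty\|\widetilde\beta_n\|_{1,2}\le1$, and $\check\beta_n=\widehat\beta_n$ otherwise. Then $\|\check\beta_n-\beta_0\|_\infty\xrightarrow{\mathbb P}0$. Whenever $\|\widetilde\beta_n\|_{1,2}=O_{\mathbb P}(1)$, we also have $\mathbb P(\check\beta_n=\widetilde\beta_n)\to1$.*

In the latter case $\check\beta_n$ inherits every rate in probability and every limit law of $\widetilde\beta_n$.

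### 3.3 Consistency in the norm of the space

We can now say exactly when consistency in $\|\cdot\|_{\mathcal B}$ is attainable.

**Theorem 4.** *Assume (B1), and let $\mathcal B$ be a Banach space continuously embedded in $\mathcal C$.*

*(a) If $\mathcal B$ is not separable, then under no design is any estimator norm consistent for all $\beta_0\in\mathcal B$.*

*(b) An estimator that is norm consistent for all $\beta_0\in\mathcal B$ and all identifying designs exists if and only if $\mathcal B$ is separable and $\overline U\subset\mathcal B$.*

*(c) Suppose that $\mathcal B$ is separable and $\mathcal B\cap\overline U$ is bounded in $\mathcal B$. Fix a finite-dimensional $\mathcal N$ with $\mathcal N\cap\mathcal B=\{0\}$. Then one estimator is norm consistent for all $\beta_0\in\mathcal B$ and all designs with null space $\mathcal N$.*

*In (b) and (c), the estimator (2) with a penalty of the form (3) suffices under (B2) and (B3).*

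Part (c) is a statistical counterpart of the theory of Vinokurov et al. (1975). For $\mathcal B=\mathcal C$ it applies to each identifying design in (5). The failure in Theorem 2 is then due entirely to not knowing the null space.

## 4 Examples

The table shows whether a consistent estimator exists.

| $\mathcal B$ | Supremum norm, identifying designs | Own norm, identifying designs | Own norm, nondegenerate designs |
|---|---|---|---|
| $\mathcal W^{m,p}$, $m\ge1$, $1<p<\infty$ | yes | yes | yes |
| Absolutely convergent cosine series | yes | yes | yes |
| Hölder spaces $\mathcal C^{m,r}$, $0<r\le1$ | yes | no | no |
| $\mathcal C^m$, $m\ge0$, and $\mathcal W^{m,1}$, $m\ge1$ | no | no | yes |
| Continuous functions of bounded variation | no | no | no |
| Real-analytic functions on $[0,1]$ | yes | – | – |
| $\mathcal C^\infty$ | no | – | – |

In the first three rows $\overline U=U$, by reflexivity, Fatou's lemma and the Arzelà–Ascoli theorem, respectively. In the next two rows, $\overline U$ contains a function outside $\mathcal B$, having a jump in itself or in a derivative. The spaces in rows three and five are not separable. The norms in row four are suprema of $\mathcal L^2$-continuous linear functionals, by integration by parts, so there $\mathcal B\cap\overline U=U$.

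The analytic functions form the union of the compact sets $\{\beta:\|\beta^{(k)}\|_\infty\le m^{k+1}k!\text{ for all }k\}$. If $\mathcal C^\infty$ satisfied (i), Baire's theorem would place the smooth functions of some $\mathcal C^k$-ball in a weakly compact subset of $\mathcal C^\infty$. This is impossible, because their $\mathcal L^2$-closure contains non-smooth functions.

The second row shows that neither reflexivity nor a compact embedding is needed. In fact, the isomorphism type of $\mathcal B$ does not determine the answer. The space of series $\sum_k c_k\cos(\pi kt)$ with norm $\sum_k|c_k|$ and its hyperplane $\{\beta(0)=0\}$ are both isomorphic to $\ell^1$. The hyperplane fails (i), since $\{1-\cos(\pi kt)\}/2\rightharpoonup1/2$.

## 5 Concluding remarks

Within the spaces covered by (B4), penalized density power divergence loses nothing in terms of consistency. If any method estimates one linear feature under all identifying designs, then (2) with a suitable penalty estimates the whole function uniformly and tolerates outliers.

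The proof of Theorem 2 uses only that the conditional law of the response is continuous in total variation as a function of $\langle X,\beta_0\rangle$. It therefore also applies to functional Poisson regression, and to functional linear regression with independent errors that have a density.

Our positive results concern global near-minimizers, and we have not shown that a penalty parameter chosen by AIC satisfies (B3). Nor have we examined the prediction rate in Theorem 2 of Kalogridis (2023), whose proof uses the consistency statement discussed above.

## Appendix: Proofs of the theoretical results

Throughout, $c$ denotes a positive constant that may change between appearances, and $\varphi_\kappa(y,\eta)=l_\kappa(y,H(\eta))$. Whenever (B2) is assumed, we work on the event $\widehat\kappa_n\in I$. Put

$$
M(\beta,\kappa)=\mathbb E\{\varphi_\kappa(Y,\langle X,\beta\rangle)-\varphi_\kappa(Y,\langle X,\beta_0\rangle)\}.
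$$

Bounded convergence and the strict monotonicity of $H$ give

$$
\beta_k\rightharpoonup f\ \text{ and }\ D(\beta_k)\to0\quad\Longrightarrow\quad f-\beta_0\in\mathcal N. \tag{6}
$$

**Lemma 1 (The loss).** *Under (B1), the following hold uniformly in $\kappa\in I$ and $y\in\{0,1\}$.*

*(a) $\varphi_\kappa$ and $\partial_\kappa\varphi_\kappa$ are bounded, and Lipschitz in $\eta$.*

*(b) For every $R$ there is a $c_R>0$ with $(1-2y)\,\partial_\eta\varphi_\kappa(y,\eta)\ge c_R$ for $|\eta|\le R$.*

*(c) $M(\beta,\kappa)\ge cD(\beta)$.*

*Proof.* Differentiation gives

$$
\partial_pl_\kappa(y,p)=(p-y)\omega_\kappa(p),\qquad\omega_\kappa(p)=(1+\kappa)\{p^{\kappa-1}+(1-p)^{\kappa-1}\}.
$$

Both $\omega_\kappa$ and $|\partial_\kappa\omega_\kappa|$ are at most $c\{p(1-p)\}^{a-1}$, where $a=\min(\kappa_-,1)/2$. The Lipschitz bounds follow from (B1), and boundedness follows from that of $p^\kappa\log p$.

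Since $\max(p,1-p)\ge1/2$, we have $\omega_\kappa\ge2^{-\kappa_+}$. Together with the continuity and positivity of $H'$, this gives (b). Finally, if $Y$ is Bernoulli with mean $q$, then

$$
\mathbb E\{l_\kappa(Y,p)-l_\kappa(Y,q)\}=\int_q^p(u-q)\omega_\kappa(u)\,du\ge2^{-\kappa_+-1}(p-q)^2,
$$

which gives (c). ∎

Let $\nu_n(\beta,\kappa)$ be the clean-sample average of $\varphi_\kappa(Y_i,\langle X_i,\beta\rangle)-\varphi_\kappa(Y_i,\langle X_i,\beta_0\rangle)$, minus $M(\beta,\kappa)$.

**Lemma 2 (Empirical process).** *Under (B1),*

$$
\sup_{\kappa\in I,\ \beta\in\mathcal L^2}\frac{|\nu_n(\beta,\kappa)|}{(1+\|\beta-\beta_0\|)^{3/2}}=O_{\mathbb P}(n^{-1/2}). \tag{7}
$$

*Moreover, let $A_{R,\delta}=\{u:\|u\|\le R,\ D(\beta_0+u)\le\delta\}$. For every $R$,*

$$
\lim_{\delta\downarrow0}\ \sup_n\ \sqrt n\ \mathbb E\sup_{\kappa\in I,\ u\in A_{R,\delta}}|\nu_n(\beta_0+u,\kappa)|=0. \tag{8}
$$

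*Proof.* Let $\epsilon_i$ be independent random signs and put $V_n=n^{-1/2}\sum_i\epsilon_iX_i$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_i\psi_i(t_i)\Big|\le2L\,\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|
$$

for bounded $T\subset\mathbb R^n$ and $L$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$. We have

$$
\sup_{\kappa\in I}|\nu_n(\beta,\kappa)|\le|\nu_n(\beta,\kappa_-)|+\int_I|\partial_\kappa\nu_n(\beta,\kappa)|\,d\kappa.
$$

By Lemma 1(a), symmetrization and contraction apply at each fixed $\kappa$ on the right. Hence, for every bounded $A\subset\mathcal L^2$,

$$
\sqrt n\ \mathbb E\sup_{\kappa\in I,\ u\in A}|\nu_n(\beta_0+u,\kappa)|\le c\,\mathbb E\sup_{u\in A}|\langle V_n,u\rangle|. \tag{9}
$$

For the ball of radius $2^j$, the right side is at most $c2^j$. Summing over dyadic shells gives (7), because $\sum_j2^j2^{-3j/2}<\infty$.

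Let $(\gamma_j,\phi_j)$ be the eigenpairs of $\mathbb E(X\otimes X)$ with $\gamma_j>0$. The $\phi_j$ form an orthonormal basis of $\mathcal N^\perp$, which contains $X$ almost surely. For any $K$,

$$
\mathbb E\sup_{u\in A_{R,\delta}}|\langle V_n,u\rangle|\le\sum_{j\le K}\gamma_j^{1/2}\sup_{u\in A_{R,\delta}}|\langle\phi_j,u\rangle|+R\Big(\sum_{j>K}\gamma_j\Big)^{1/2}.
$$

By weak compactness and (6), each supremum on the right tends to zero with $\delta$. Letting $\delta\downarrow0$ and then $K\to\infty$ in (9) proves (8). ∎

**Lemma 3 (Control of the penalty).** *Assume (B1)–(B3), $\beta_0\in\mathcal B$, and $\|\beta\|^2\le c\mathcal J(\beta)$ on $\mathcal B$. Then $D(\widehat\beta_n)=o_{\mathbb P}(1)$ and $\mathcal J(\widehat\beta_n)\le\mathcal J(\beta_0)+o_{\mathbb P}(1)$.*

*Proof.* Contamination changes $L_n$ by at most $cm_n/n$, uniformly in $\beta$. Comparing $\widehat\beta_n$ with $\beta_0$ in (2) therefore gives

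$$
\frac{M(\widehat\beta_n,\widehat\kappa_n)}{\widehat\lambda_n}+\mathcal J(\widehat\beta_n)\le\mathcal J(\beta_0)+\frac{|\nu_n(\widehat\beta_n,\widehat\kappa_n)|}{\widehat\lambda_n}+o_{\mathbb P}(1). \tag{10}
$$

By (7) and (B3), the middle term on the right is at most $O_{\mathbb P}(1)\{1+\mathcal J(\widehat\beta_n)\}^{3/4}$. Since $M\ge0$, it follows that $\mathcal J(\widehat\beta_n)=O_{\mathbb P}(1)$, and so $\|\widehat\beta_n\|=O_{\mathbb P}(1)$. By (10) and Lemma 1(c), $D(\widehat\beta_n)=O_{\mathbb P}(\widehat\lambda_n)$. Now (8) yields $\nu_n(\widehat\beta_n,\widehat\kappa_n)=o_{\mathbb P}(n^{-1/2})$, and substituting this in (10) completes the proof. ∎

Call a non-random sequence $\beta_k\in\mathcal B$ *minimizing* if $D(\beta_k)\to0$ and $\limsup_k\mathcal J(\beta_k)\le\mathcal J(\beta_0)$. Suppose that every minimizing sequence converges to $\beta_0$ in a given norm. Then the sets

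$$
\{\beta\in\mathcal B:D(\beta)\le\delta,\ \mathcal J(\beta)\le\mathcal J(\beta_0)+\delta\}
$$

shrink to $\beta_0$ in that norm as $\delta\downarrow0$, and Lemma 3 gives consistency. It is therefore enough to study minimizing sequences.

**Lemma 4 (Kadec–Klee property).** *Let $E$ be as in (3) and continuously embedded in $\mathcal L^2$. Let $\Pi$ be an orthogonal projection of $\mathcal L^2$ that is injective on $E$. Suppose that $|f|\le\liminf_k|f_k|$ whenever $f_k,f\in E$ and $\Pi f_k\rightharpoonup\Pi f$. If $\beta_k,\beta_0\in E$, $\Pi\beta_k\rightharpoonup\Pi\beta_0$ and $\limsup_k\mathcal J_E(\beta_k)\le\mathcal J_E(\beta_0)$, then $|\beta_k-\beta_0|\to0$.*

*Proof.* Let $e_j(\beta)$ be the distance from $\beta$ to $\Theta_j$. The $\beta_k$ are bounded in $E$, and so are their best approximations $\theta_k\in\Theta_j$. Along a subsequence realizing $\liminf_ke_j(\beta_k)$, we may assume that $\theta_k\to\theta\in\Theta_j$. Then

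$$
e_j(\beta_0)\le|\beta_0-\theta|\le\liminf_ke_j(\beta_k).
$$

Apply Fatou's lemma to the terms of (3) other than the $j$th. The hypothesis on $\mathcal J_E$ then gives $\limsup_ke_j(\beta_k)\le e_j(\beta_0)$ for every $j$.

Given $\eta>0$, choose $j$ with $e_j(\beta_0)<\eta$. All but finitely many $\beta_k$ lie within $\eta$ of a bounded subset of $\Theta_j$. The sequence is thus totally bounded in $E$. Every limit point $f$ satisfies $\Pi f=\Pi\beta_0$, and hence equals $\beta_0$. ∎

The lemma applies to $E=\mathcal C$ with $\Pi$ the identity, because $\|\beta\|_\infty=\sup\{\langle\beta,f\rangle:f\in\mathcal L^2,\ \int|f|\le1\}$.

The first assertion of the next lemma is familiar from the theory of semi-embeddings; see Bourgain and Rosenthal (1983).

**Lemma 5 (Escaping sequences).** *Assume (B4). For a Banach space, (i) is equivalent to $\overline U\subset\mathcal B$. In general, if (i) fails, there is a nonempty $S\subset\mathcal B$ with a complete metric such that*

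*(a) convergence in $S$ implies weak convergence in $\mathcal L^2$;*

*(b) every nonempty open subset of $S$ contains a sequence that converges weakly to a point outside $\mathcal B$.*

*Proof.* First let $\mathcal B$ be a Banach space. The set $\overline U$ is weakly compact, so $\overline U\subset\mathcal B$ implies (i). Conversely, weakly compact subsets of $\mathcal L^2$ contained in $\mathcal B$ are closed in $\mathcal B$. Under (i), Baire's theorem shows that one of them contains a ball $\beta+rU$. It then contains $\beta+r\overline U$, whence $\overline U\subset\mathcal B$.

If (i) fails, take $S=\mathcal B$ and $g\in\overline U\setminus\mathcal B$. The $\mathcal L^2$-closure of any ball $\beta+rU$ contains $\beta+rg\notin\mathcal B$.

Now let $\mathcal B$ be Borel in $\mathcal C$, and suppose that (i) fails. The closed unit ball $B$ of $\mathcal L^2$ is compact and metrizable in the weak topology. The set $A=\mathcal B\cap B$ is analytic in $B$, being a continuous image of a Borel subset of $\mathcal C$. It is not $F_\sigma$, since otherwise $\mathcal B=\bigcup_mmA$ would satisfy (i).

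Hurewicz's theorem states that if an analytic subset $A$ of a Polish space is not $F_\sigma$, then the space contains a Cantor set $K$ in which $K\setminus A$ is countable and dense (Kechris, 1995, Theorem 21.18). Take $S=K\cap A$. This is a dense $G_\delta$ subset of $K$, hence completely metrizable, and (a) holds. Every nonempty open subset of $K$ contains a point of $K\setminus A$, which is a limit of points of $S$ in that open set. This gives (b). ∎

For the next lemma and the proof of Theorem 2, assume that (i) fails, so that $\mathcal B$ is infinite-dimensional. The map $G:\mathcal L^2\to L^2(\mathbb P)$ is injective and compact. For an $\mathcal L^2$-orthonormal sequence $f_k\in\mathcal B$, the functions $f_k/\|Gf_k\|_{L^2(\mathbb P)}$ are therefore unbounded in $\mathcal L^2$. The uniform boundedness principle supplies an $x_0$ satisfying (4).

By (B4), $\mathcal B$ contains an infinite-dimensional Banach space $\mathcal B_0$ continuously embedded in $\mathcal C$. Choose linearly independent $b_j\in\mathcal B_0$ with

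$$
\|b_j\|_{\mathcal B_0}\le2^{-j},\qquad\langle x_0,b_j\rangle=\ell(b_j)=0.
$$

Let $w=\sum_j\tau_jb_j$, where the $\tau_j$ are independent and uniform on $[-1,1]$. Every realization satisfies

$$
w\in\mathcal B,\qquad\langle x_0,w\rangle=0,\qquad\ell(w)=0. \tag{11}
$$

Let $P^n_{\zeta,f}$ be the law of a clean sample with design $X_\zeta$ and coefficient function $f\in\mathcal L^2$. Define the mixture

$$
Q^n_{\xi,f}=\mathbb E_w\,P^n_{\xi+Gw,f},\qquad\xi\in\mathcal G,
$$

in which a single $w$ is drawn for the whole sample.

**Lemma 6 (Smoothing by random designs).** *If $\xi_k\to\xi$ in $\mathcal G$ and $f_k\rightharpoonup f$, then $Q^n_{\xi_k,f_k}\to Q^n_{\xi,f}$ in total variation, for each $n$.*

*Proof.* Regard elements of $\mathcal G$ as measurable functions of $W$, and let $W_1,\dots,W_n$ be independent copies of $W$, independent of $w$. Under $Q^n_{\xi,f}$, the curves are

$$
X_i=\Psi\big(W_i-\{\xi(W_i)+\langle W_i,w\rangle\}x_0\big).
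$$

The matrix $(\langle W_i,b_j\rangle)_{i,j\le n}$ has independent, nondegenerate Gaussian rows, so it is almost surely invertible. Conditionally on the $W_i$, the vector $(\langle W_i,w\rangle)_{i\le n}$ is thus an invertible linear image of $(\tau_1,\dots,\tau_n)$ plus an independent vector. It therefore has a Lebesgue density on $\mathbb R^n$.

Replacing $\xi$ by $\xi_k$ amounts to translating this density by $(\xi_k(W_i)-\xi(W_i))_{i\le n}$, which tends to zero in probability. Translation is continuous in $L^1(\mathbb R^n)$. Bounded convergence along almost surely convergent subsequences shows that the joint law of the curves converges in total variation. Attaching responses by the same rule does not increase this distance, so $d_{\rm TV}(Q^n_{\xi_k,f_k},Q^n_{\xi,f_k})\to0$. Finally,

$$
d_{\rm TV}(Q^n_{\xi,f_k},Q^n_{\xi,f})\le\sum_{i=1}^n\mathbb E|H(\langle X_i,f_k\rangle)-H(\langle X_i,f\rangle)|\to0
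$$

by bounded convergence. ∎

*Proof of Theorem 2.* We use a category argument, in the tradition of Le Cam and Schwartz (1960). Lemma 6 lets us carry its conclusion from nondegenerate designs to degenerate ones.

*Step 1: null spaces.* The variable $\langle X_\zeta,f\rangle$ is a positive random multiple of the centred Gaussian variable $Gf-\zeta\langle x_0,f\rangle$. It therefore vanishes with probability zero or one. Since $G$ is injective, the design is nondegenerate if $\zeta\notin G(\mathcal L^2)$. If $\zeta=Gh$ with $\langle x_0,h\rangle=1$, its null space is exactly the line spanned by $h$.

*Step 2: a dense set.* We claim that

$$
\{Gb:b\in\mathcal B,\ \langle x_0,b\rangle=1,\ \ell(b)\ne0\}\ \text{ is dense in }\mathcal G. \tag{12}
$$

By (4), there are $u_k\in\mathcal B$ with $\langle x_0,u_k\rangle=1$ and $Gu_k\to0$. For any $b\in\mathcal B$, the functions $b+(1-\langle x_0,b\rangle)u_k$ lie in the affine hyperplane $\{\beta\in\mathcal B:\langle x_0,\beta\rangle=1\}$, and their images tend to $Gb$. This hyperplane spans $\mathcal B$, so it contains a point $b'$ with $\ell(b')\neq0$. Any of its points at which $\ell$ vanishes can be moved slightly towards $b'$. This proves (12).

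*Step 3: category.* With $S$ from Lemma 5, define

$$
F_N=\big\{(\xi,\beta)\in\mathcal G\times S:\ Q^n_{\xi,\beta}(|T_n|\le N)\ge1-1/R\ \text{ for all }n\ge N\big\}.
$$

These sets are closed, by Lemmas 5(a) and 6. If $\xi\notin G(\mathcal L^2)$, the design indexed by $\xi+Gw$ is nondegenerate for every $w$. The assumed consistency and bounded convergence then give $Q^n_{\xi,\beta}(|T_n-\ell(\beta)|>1)\to0$. Thus $(\xi,\beta)$ belongs to some $F_N$, for every $\beta\in S$.

The set $\mathcal G\cap G(\mathcal L^2)$ is a countable union of compact sets, and so is meagre in the infinite-dimensional Hilbert space $\mathcal G$. By Baire's theorem, some $F_N$ contains a product $O_1\times O_2$ of nonempty open sets. By Lemma 5(b), a sequence in $O_2$ converges weakly to some $g\notin\mathcal B$, and then $Gg\in\mathcal G$. Another application of Lemma 6 yields

$$
Q^n_{\xi,g}(|T_n|\le N)\ge1-1/R\qquad\text{for all }\xi\in O_1,\ n\ge N. \tag{13}
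$$

*Step 4: a distant parameter with the same law.* By (12), choose $b\in\mathcal B$ with $Gb\in O_1$, $\langle x_0,b\rangle=1$ and $\ell(b)\ne0$. For $\delta>0$, put

$$
a=1-\delta\langle x_0,g\rangle,\qquad h=ab+\delta g.
$$

Then $\langle x_0,h\rangle=1$ and $h\notin\mathcal B$. Fix $\delta$ so small that $Gh\in O_1$ and $|a\ell(b)|/\delta>N+R$.

By (11) and Step 1, the design indexed by $G(h+w)$ has null space spanned by $h+w\notin\mathcal B$. Hence $\mathbb P(\langle X,\beta\rangle=0)=0$ for all nonzero $\beta\in\mathcal B$. Under this design, $g$ generates the same law as

$$
\beta_w=g-\frac{h+w}\delta=-\frac{ab+w}\delta\in\mathcal B.
$$

Moreover, $|\ell(\beta_w)|=|a\ell(b)|/\delta>N+R$. Taking $\xi=Gh$ in (13) therefore gives

$$
\mathbb E_w\,P^n_{G(h+w),\beta_w}\big(|T_n-\ell(\beta_w)|>R\big)\ge1-1/R\qquad(n\ge N).
$$

By the reverse Fatou lemma, the upper limit of the integrand is at least $1-1/R$ for some $w$. Take the corresponding design and $\beta_0=\beta_w$. ∎

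*Proof of Theorem 1.* Suppose that (i) holds, and write $\mathcal B=\bigcup_{m\ge1}A_m$ with $A_m$ increasing and weakly compact. The function $\mathcal J_0(\beta)=\min\{m:\beta\in A_m\}$ has weakly compact sublevel sets. For any nonnegative $\mathcal J_0$ with this property, let $\mathcal J=\mathcal J_\infty+\mathcal J_0$.

A minimizing sequence lies in a sublevel set of $\mathcal J_0$, so it is bounded in $\mathcal L^2$ and its weak limit points belong to $\mathcal B$. By (6) and identifiability, $\beta_k\rightharpoonup\beta_0$. Since the sublevel sets are weakly closed, $\liminf_k\mathcal J_0(\beta_k)\ge\mathcal J_0(\beta_0)$. Hence $\limsup_k\mathcal J_\infty(\beta_k)\le\mathcal J_\infty(\beta_0)$, and Lemma 4 gives $\|\beta_k-\beta_0\|_\infty\to0$. This proves (ii).

If (ii) holds, then $\ell(\widehat\beta_n)$, computed with $\widehat\kappa_n=1$ and $\widehat\lambda_n=n^{-1/2}$, gives (iii). Theorem 2 shows that (iii) implies (i). The final assertion is in Lemma 5. ∎

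*Proof of Theorem 3.* A minimizing sequence is bounded in $\mathcal L^2$. As $\mathcal N=\{0\}$, it converges weakly to $\beta_0$ by (6), and then uniformly by Lemma 4. This proves (a) and the sufficiency in (b).

*Necessity of the first condition.* Suppose that $\liminf_n\sqrt n\lambda_n=0$, and choose increasing $n_k$ with $\sqrt{n_k}\lambda_{n_k}\le4^{-k}$. Divide $[0,1]$ into $d_k$ equal intervals, with $d_k$ chosen below. Let $u_{kj}$ be the tent function of height one on the $j$th interval, so that $\|u_{kj}\|^2=1/(3d_k)$. Take a nondegenerate $X^0$ with $\|X^0\|\le1$, and independent random signs $\epsilon_{kj}$ that are independent of $X^0$. Put

$$
X=X^0+\sum_{k\ge1}2^{-k}\sum_{j\le d_k}\epsilon_{kj}u_{kj}.
$$

Then $\|X\|\le2$. The design is nondegenerate because $\mathbb E\langle X,f\rangle^2\ge\mathbb E\langle X^0,f\rangle^2$.

Fix $k$, and let $n=n_k$ and $\sigma\in\{-1,1\}^n$. Write $\epsilon_{ikj}$ for the signs in $X_i$, and $X_i'$ for $X_i$ with the $k$th term of the series removed. With $\operatorname{sign}0=0$, define

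$$
s_j=\operatorname{sign}\Big(\sum_i\sigma_i\epsilon_{ikj}\Big),\qquad v_\sigma=\sum_js_ju_{kj}.
$$

Then $v_\sigma\in\mathcal C$, $\|v_\sigma\|_\infty\le1$, and

$$
\sigma_i\langle X_i,v_\sigma\rangle=\frac{2^{-k}}{3d_k}\sum_j\sigma_i\epsilon_{ikj}s_j+\sigma_i\sum_js_j\langle X_i',u_{kj}\rangle.
$$

A sum $Z$ of $n$ independent random signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}$. The first term therefore has mean $2^{-k}\mathbb E|Z|/(3n)\ge2^{-k}/(3\sqrt{3n})$, and its variance is at most $1/d_k$. The $s_j$ are independent, centred and independent of $X_i'$, so the second term has second moment at most $4/(3d_k)$.

These bounds do not depend on the other $d_{k'}$. By Chebyshev's inequality and a union bound, we can choose $d_k$ so large that, with probability at least $1-1/k$,

$$
\sigma_i\langle X_i,v_\sigma\rangle\ge\frac{2^{-k}}{6\sqrt n}\ge\frac{2^k\lambda_n}6\qquad\text{for all }i\text{ and all }\sigma.
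$$

On this event take $\sigma_i=2Y_i-1$. If $\|\beta\|_\infty\le R$, Lemma 1(b) shows that passing from $\beta$ to $\beta+v_\sigma$ lowers the penalized objective by at least

$$
\{c_{2R+2}2^k/6-4(R+1)^2\}\lambda_n.
$$

For large $k$, no such $\beta$ satisfies (2). Hence $\|\widehat\beta_{n_k}\|_\infty\xrightarrow{\mathbb P}\infty$.

*Necessity of the second condition.* Suppose that $m_n\ge an\lambda_n$ along a subsequence, for some $a>0$. Take $\beta_0=0$ and any nondegenerate design. Given the clean sample, let $v(t)=\cos(\pi Kt)$, where the integer $K\ge1$ is so large that $\max_i|\langle X_i,v\rangle|\le\lambda_n/n$. Replace $m_n$ observations by $(v,1)$.

Let $r=\min(1,ac_2/64)$, with $c_2$ from Lemma 1(b), and suppose that $\|\beta\|_\infty\le r$. Since $\|v\|^2=1/2$, Lemma 1 shows that passing to $\beta+rv$ lowers the penalized objective by at least

$$
(ac_2r/2-c/n-16r^2)\lambda_n\ge(ac_2r/4-c/n)\lambda_n.
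$$

For large $n$ this exceeds $\lambda_n/n$. Thus $\|\widehat\beta_n\|_\infty>r$ with probability tending to one along the subsequence. ∎

*Proof of Corollary 1.* Fix $R,\eta>0$. The set $\{\beta:\|\beta\|_{1,2}\le R,\ \|\beta-\beta_0\|_\infty\ge\eta\}$ is compact in $\mathcal C$, and $D$ is continuous and positive on it. The probability that it contains $\widetilde\beta_n$ therefore tends to zero. When $\|\widetilde\beta_n\|_{1,2}>R$, the definition gives $\|\check\beta_n-\widehat\beta_n\|_\infty\le1/R$. Since $R$ and $\eta$ are arbitrary, $\check\beta_n$ is uniformly consistent.

If $\|\widetilde\beta_n\|_{1,2}=O_{\mathbb P}(1)$, the same compactness argument makes $\widetilde\beta_n$ uniformly consistent. The product in the selection rule then tends to zero in probability. ∎

*Proof of Theorem 4.* (a) A nonseparable $\mathcal B$ contains an uncountable family $\{\beta_\alpha\}$ with pairwise distances greater than $2$. Suppose that $T_n$ is norm consistent at each of them. Then there is an $n$ such that, for uncountably many $\alpha$, the event $\{\|T_n-\beta_\alpha\|_{\mathcal B}\le1\}$ has positive probability under $\beta_\alpha$. Under a fixed design all sample laws are equivalent, since $0<H<1$. We obtain uncountably many disjoint events of positive probability under one law, which is impossible.

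(b) Necessity follows from (a) and Theorem 1. For sufficiency, let $|\cdot|$ be the Minkowski functional of $\overline U$. Since $\overline U$ is closed, bounded, convex and symmetric in $\mathcal L^2$, this is a complete norm on its span, which is $\mathcal B$. It is dominated by $\|\cdot\|_{\mathcal B}$, so the open mapping theorem makes the two norms equivalent. It is also weakly lower semicontinuous.

Use (3) with $E=(\mathcal B,|\cdot|)$. A minimizing sequence lies in a multiple of $\overline U\subset\mathcal B$, so (6) and identifiability give $\beta_k\rightharpoonup\beta_0$. Lemma 4 now applies with $\Pi$ the identity.

(c) Let $F$ be the span of $\overline U$, normed by the Minkowski functional of $\overline U$. By hypothesis, $\|\cdot\|_F$ is equivalent to $\|\cdot\|_{\mathcal B}$ on $\mathcal B$, so $\mathcal B$ is closed in $F$. Consequently $\operatorname{dist}_F(\cdot,\mathcal B)$ is a norm on the finite-dimensional space $\mathcal N\cap F$, and is equivalent there to $\|\cdot\|_F$.

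If $\beta=u+v\in\mathcal B$ with $u\in\overline U$ and $v\in\mathcal N$, then $v\in F$ and $\operatorname{dist}_F(v,\mathcal B)\le1$. Hence $\|\beta\|_F\le c$. The Minkowski functional $|\cdot|$ of $\overline U+\mathcal N$ is therefore an equivalent norm on $\mathcal B$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, which is injective on $\mathcal B$. We have $|\beta|\le t$ if and only if $\Pi\beta\in t\,\Pi\overline U$, and the latter set is weakly compact. This gives the semicontinuity required in Lemma 4. With the penalty (3) for this norm, every minimizing sequence is bounded in $\mathcal L^2$ and satisfies $\Pi\beta_k\rightharpoonup\Pi\beta_0$ by (6). Lemma 4 completes the proof. ∎
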